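# Count-Mean Sketch Simulates Every Pure Locally Private Mechanism: Tight Bounds on the Privacy Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private Count-Mean Sketch (CMS) hashes a client's value with a public random function and perturbs the hashed value. Several locally differentially private (LDP) frequency estimators are known to be instances of it. We show that, when the hashing family and the decoder may be tailored to the target, CMS with randomized response (RR) exactly reproduces every $\epsilon$-LDP mechanism on finite alphabets, at a larger privacy budget. We determine the least such budget for every $\epsilon>0$. It never exceeds $2\epsilon$, equals $\epsilon+\ln\epsilon+o(1)$ as $\epsilon\to\infty$, and is attained with at most $\lceil5e^\epsilon\rceil$ hashed values.

We then allow any pure LDP perturbation. For every hash range $m\ge5e^\epsilon$, the least additive privacy overhead $\eta$ satisfies $e^\eta-1-\eta=\Theta(\epsilon^2/\ln m)$ with absolute constants, and we find the leading constant in two limiting regimes. For large $\epsilon$, it follows that no perturbation of an $O(\epsilon)$-bit hash improves on RR by more than an additive constant, and that a constant overhead takes a hash of $\Theta(\epsilon^2)$ bits. All lower bounds are worst-case over mechanisms and dictionaries.

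## 1. Introduction

Local differential privacy [3] lets a server learn statistics about a population without seeing anyone's raw value. Each client passes its value through a randomized mechanism, and much of the literature is devoted to designing that mechanism for one task at a time.

For frequency estimation, many designs have turned out to be the same design. Pan [1] showed that Hadamard encoding, Hadamard response and local hashing are all versions of the Count-Mean Sketch [2]: sample a public hash function, hash the value, and perturb the result. The same work compared several perturbations and found randomized response [4] to be the best of them.

These findings concern a list of known algorithms, and they raise two general questions. Is *every* LDP mechanism a CMS? Is RR the right perturbation among *all* possible ones? Both have a practical side. The privacy of a CMS rests on its perturbation alone, whatever the hash function does. If CMS with RR (CMS+RR) is universal, then one small audited routine can protect every application.

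We answer both questions for pure LDP mechanisms on finite alphabets, allowing the hashing family and the decoder to depend on the mechanism being simulated.

**The exact cost of RR.** CMS+RR with budget $\epsilon'$ can simulate every $\epsilon$-LDP mechanism without error if and only if $\epsilon'\ge\epsilon_{RR}$, where $t=e^\epsilon-1$ and

$$
\frac{e^\epsilon-1}{e^{\epsilon_{RR}}-1}=\inf_{0<\alpha<1}\ \max_{m\ge2}\ \frac{1-(1+t\alpha)(1-\alpha)^{m-1}}{m\alpha}.
$$

This threshold is asymptotic to $2\epsilon$ for small $\epsilon$, and it is $\epsilon+\ln\epsilon+o(1)$ for large $\epsilon$. Apart from the public randomness, each client sends at most $\epsilon\log_2e+4$ bits.

**The cost of hashing itself.** Suppose that any $(\epsilon+\eta)$-LDP perturbation may be applied to a hash with range $m\ge5e^\epsilon$. The least $\eta$ that suffices for all mechanisms satisfies

$$
e^\eta-1-\eta=\Theta\!\left(\frac{\epsilon^2}{\ln m}\right).
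$$

The implied constant tends to $1/4$ when $\epsilon$ and $(\ln m)/\epsilon$ both tend to infinity. We also find the limit of $\eta\sqrt{\ln m}$ at each fixed $\epsilon$. In particular, every perturbation of an $O(\epsilon)$-bit hash pays the same $\ln\epsilon$ term as RR.

Section 3.1 reduces the simulation of all mechanisms to a one-parameter family of inequalities. Sections 3.2 and 3.3 state the two results, and Section 3.4 gives the algorithm. Sections 4 and 5 relate them to existing mechanisms and describe their scope. The longer proofs are in the appendices.

### 1.1 Previous Work

Private CMS was introduced in [2], and local hashing in [5]. Our model follows the Transformation-and-Sampling framework of [1]. A sequel [6] shows that a modified CMS approaches the optimal $l_2$ loss for frequency estimation on large dictionaries. Kairouz, Oh and Viswanath [7] introduced the two-level staircase mechanisms and showed that RR dominates all $\epsilon$-LDP mechanisms with two inputs. Theorem 3.2 is a counterpart of that fact for arbitrary dictionaries. RR applied to bins is optimal for certain label-privacy losses under a known prior [8], and shared randomness can shorten the reports of block design mechanisms [16].

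A second line of work compresses general mechanisms. The simulations in [9]–[12] are approximate, discard some reports, or rely on computational assumptions. The Poisson private representation (PPR) [13] is exact. It has variable-length messages and privacy $2a\epsilon$, where $a>1$ is a parameter. Bang and Lee [14] study exact simulation of RAPPOR-type channels from a shared table. For a fixed such channel, they show that $O(\eta^{-2})$ table rows give overhead $\eta$. These works limit the length of the report and leave the client free in how it selects the report. We prescribe the perturbation, or limit its number of inputs, and prove matching lower bounds.

Several ingredients are borrowed. The public table of candidate outputs appears in [10], [12], [14]. The two-level description of a mechanism is close to those in [7], [12], and its reference distribution is the privacy blanket of [17]. The subset perturbation in Appendix D has the form of the $k$-closest encoding of [15].

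## 2. Background

### 2.1 Local Differential Privacy

A mechanism $Q$ assigns a distribution $Q(\cdot|x)$ on a finite set $\mathcal Y$ to each value $x$ of a finite dictionary $\mathcal X$.

**Definition 2.1.** $Q$ is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$.

Throughout, $\epsilon>0$ is the budget of the target mechanism and $\epsilon'>0$ is the budget of the simulation. We write

$$t=e^\epsilon-1,\qquad t'=e^{\epsilon'}-1.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. The binary entropy in nats is $H$, and $y_+=\max\{y,0\}$.

**Lemma 2.1.** $Q$ is $\epsilon$-LDP if and only if there are a distribution $\nu$ on $\mathcal Y$, a number $\alpha\in[0,1]$ and functions $b_x:\mathcal Y\to[0,1]$ such that, for all $x$ and $y$,

$$
Q(y|x)=\nu(y)\,\frac{1+t\,b_x(y)}{1+t\alpha},\qquad \sum_{y'}\nu(y')b_x(y')=\alpha. \tag{1}
$$

*Proof.* Eq. (1) clearly implies privacy. Conversely, discard outputs that never occur. Put $\mu(y)=\min_xQ(y|x)$, $b_x(y)=(Q(y|x)/\mu(y)-1)/t$ and $\nu=\mu/\|\mu\|_1$. Summing over $y$ gives $1=\|\mu\|_1(1+t\langle\nu,b_x\rangle)$, so $\langle\nu,b_x\rangle$ does not depend on $x$. ∎

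We call $\alpha$ the *density* of the representation. If $\alpha\in\{0,1\}$, then $Q$ ignores its input and is trivial to simulate, so we take $0<\alpha<1$. Define

$$
P_t(\alpha)=\frac{(1+t)\alpha}{1+t\alpha},\qquad \Lambda=\frac{e^\epsilon\alpha}{1-\alpha}.
$$

They satisfy

$$
1-P_t(\alpha)=\frac{1-\alpha}{1+t\alpha}=\frac1{1+\Lambda},\qquad P_t(\alpha)-\alpha=t\alpha\,(1-P_t(\alpha)). \tag{2}
$$

### 2.2 Count-Mean Sketch and Simulation

A *perturbation* with hash range $m$ is a mechanism $R$ from $[m]$ to a finite set $\mathcal Z$. Randomized response with budget $\epsilon'$ has $\mathcal Z=[m]$ and

$$R(z|j)=\frac{1+t'\mathbf 1\{z=j\}}{m+t'}.$$

**Definition 2.2.** A CMS with perturbations from a class $\mathcal R$ has three steps.

1. Public randomness $\omega$, independent of the input, selects a perturbation $R_\omega\in\mathcal R$, a hash function $h_\omega$ from $\mathcal X$ to the inputs of $R_\omega$, and a decoder $D_\omega$.
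2. A client with value $x$ reports $z\sim R_\omega(\cdot|h_\omega(x))$.
3. The server outputs $D_\omega(z)\in\mathcal Y$.

Its *error* for $Q$ is the maximum over $x$ of the total variation distance between the law of its output and $Q(\cdot|x)$. It *simulates* $Q$ if the error is zero.

The hash function need not be uniformly sampled or pairwise independent. Randomized hashing and decoding are covered by including their coins in $\omega$. If every member of $\mathcal R$ is $\epsilon'$-LDP, then so is the server's whole view $(\omega,z)$.

## 3. Universality of Count-Mean Sketch

### 3.1 Simulation Error

Mark each output of a perturbation independently with probability $\alpha$, and let the client choose the hashed value most likely to produce a marked output. The probability of success is

$$
B_R(\alpha)=\mathbb E\max_{j\in[m]}\sum_zR(z|j)\,\xi_z,\qquad \xi_z\ \text{i.i.d. Bernoulli}(\alpha).
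$$

Let $B_{\mathcal R}(\alpha)$ be the supremum of $B_{D\circ R}(\alpha)$ over $R\in\mathcal R$ and deterministic maps $D$ on the outputs of $R$. This one game determines how well $\mathcal R$ can simulate all mechanisms.

**Theorem 3.1.**

(a) Let $Q$ be $\epsilon$-LDP with density $\alpha$. For every perturbation $R$, some CMS that uses only $R$ has error at most $(P_t(\alpha)-B_R(\alpha))_+$ for $Q$.

(b) For every nonempty class $\mathcal R$,

$$
\sup_{Q}\ \inf_{\text{CMS from }\mathcal R}\ \mathrm{error}=\sup_{0<\alpha<1}\big(P_t(\alpha)-B_{\mathcal R}(\alpha)\big)_+,
$$

where $Q$ ranges over all $\epsilon$-LDP mechanisms on finite alphabets.

The proof is in Appendix A.

### 3.2 CMS with Randomized Response

For integers $m\ge2$, define

$$
G_m(t,\alpha)=\frac{1-(1+t\alpha)(1-\alpha)^{m-1}}{m\alpha},\qquad g_{RR}=\inf_{0<\alpha<1}\max_{m\ge2}G_m(t,\alpha),
$$

and let $\epsilon_{RR}=\ln(1+t/g_{RR})$.

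**Theorem 3.2.** If $\epsilon'\ge\epsilon_{RR}$, every $\epsilon$-LDP mechanism is simulated by a CMS+RR with budget $\epsilon'$ and some hash range $m\le\lceil5e^\epsilon\rceil$. If $\epsilon'<\epsilon_{RR}$, some $\epsilon$-LDP mechanism is not simulated by any CMS+RR with budget $\epsilon'$, even one whose hash range is random and unbounded.

**Corollary 3.1.** For every $\epsilon>0$,

$$
\ln(2e^\epsilon-1)\le\epsilon_{RR}\le\min\{2\epsilon,\ \epsilon+\ln(2\epsilon+6)\}.
$$

Moreover, $\epsilon_{RR}=\epsilon+\ln\epsilon+o(1)$ as $\epsilon\to\infty$.

Tolerating an error $\delta$ caps the overhead at about $\ln\ln(1/\delta)$.

**Corollary 3.2.** Let $\epsilon\ge2$ and $0<\delta\le1/16$. The infimum of the budgets at which CMS+RR attains error at most $\delta$ for every $\epsilon$-LDP mechanism is

$$\epsilon+\ln\min\{\epsilon,\ln(1/\delta)\}+O(1),$$

where the last term is bounded by an absolute constant.

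Appendix B proves the theorem and both corollaries.

### 3.3 Optimizing the Perturbation

Let $\eta(\epsilon,m)$ be the infimum of $\epsilon'-\epsilon$ such that every $\epsilon$-LDP mechanism is simulated by a CMS whose perturbations are $\epsilon'$-LDP and have hash range at most $m$. Their output sets are unrestricted.

For this class, bounding the maximum by a sum gives $B_{\mathcal R}(\alpha)\le m\alpha$, whereas $P_t(\alpha)/\alpha\to e^\epsilon$ as $\alpha\to0$. By Theorem 3.1, no budget suffices when $m<e^\epsilon$. From now on we assume $m\ge5e^\epsilon$, which is therefore necessary up to the factor 5.

A *code* of size $m$ consists of a probability vector $\nu$ on a finite set and at most $m$ vectors $w_j$. They satisfy $0\le w_j\le\nu$ coordinatewise and have a common sum $\beta$. Its *gain* at density $\alpha$ is

$$
G=\frac{\beta-(1+\Lambda)\,\mathbb EF}{\alpha},\qquad F=\min_j\sum_zw_{jz}(1-\xi_z), \tag{3}
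$$

with $\xi_z$ as in Section 3.1. Let $g(\epsilon,m)=\inf_\alpha\sup G$, where the supremum is over codes of size $m$.

RR with range $k$ corresponds to uniform $\nu$ on $[k]$ and $w_j=\mathbf 1_{\{j\}}/k$, and its gain is $G_k(t,\alpha)$. Appendix B shows that ranges up to $\lceil5e^\epsilon\rceil$ reach gain $g_{RR}$. Hence $g(\epsilon,m)\ge g_{RR}>0$.

**Lemma 3.1.** $e^{\epsilon+\eta(\epsilon,m)}-1=t/g(\epsilon,m)$.

*Proof.* By Lemma 2.1, the admissible perturbations are exactly $R(z|j)=(\nu_z+t'w_{jz})/(1+t'\beta)$ for codes of size $m$. This class is closed under postprocessing. We have $B_R(\alpha)=(\alpha+t'(\beta-\mathbb EF))/(1+t'\beta)$, so Eq. (2) gives

$$
B_R(\alpha)-P_t(\alpha)=\frac{\alpha\,(1-P_t(\alpha))}{1+t'\beta}\,(t'G-t).
$$

If $t'>t/g(\epsilon,m)$, then for every $\alpha$ some code makes this nonnegative, and Theorem 3.1(a) applies. If $t'<t/g(\epsilon,m)$, then for some $\alpha$ it is negative and bounded away from zero over all codes, because $\beta\le1$. Theorem 3.1(b) then applies. ∎

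Write $\psi(y)=e^y-1-y$ for $y\ge0$.

**Theorem 3.3.**

(a) There are absolute constants $c,C>0$ such that, for all $\epsilon>0$ and all integers $m\ge5e^\epsilon$,

$$c\,\frac{\epsilon^2}{\ln m}\le\psi(\eta(\epsilon,m))\le C\,\frac{\epsilon^2}{\ln m}.$$

(b) If $\epsilon\to\infty$ and $(\ln m)/\epsilon\to\infty$, then

$$\psi(\eta(\epsilon,m))=(1+o(1))\frac{\epsilon^2}{4\ln m}.$$

(c) For each fixed $\epsilon>0$,

$$\lim_{m\to\infty}\eta(\epsilon,m)\sqrt{\ln m}=(1-e^{-\epsilon})\max_{0<\alpha<1}\kappa(\alpha),$$

where

$$\kappa(\alpha)=(1+\Lambda)\,\varphi\!\left(\Phi^{-1}\!\Big(\frac1{1+\Lambda}\Big)\right)\sqrt{\frac{(1-\alpha)H(\alpha)}{\alpha}}.$$

Appendices C–E contain the proof. The following informal count explains the constant $1/4$.

Let a hashed value list $s$ marked outputs. Naming them takes about $s\ln(1/\alpha)$ nats. At overhead $\eta$, the expected number of marked outputs may be about $se^\eta$. Fewer than $s$ of them then occur with probability about $e^{-s\psi(\eta)}$, and this must be below $1-P_t(\alpha)\approx1/\Lambda$. Hence

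$$\psi(\eta)\ln m\approx\ln(1/\alpha)\cdot\ln\Lambda.$$

The two factors on the right add up to about $\epsilon$, so their product is at most about $\epsilon^2/4$. Lemma C.2 shows that unequal weights and fractional codewords cannot improve on this count.

Parts (a) and (b), together with monotonicity in $m$, give the following.

**Corollary 3.3.** Let $\epsilon\to\infty$. If $m\ge5e^\epsilon$ and $\ln m=O(\epsilon)$, then $\eta(\epsilon,m)=\ln\epsilon+O(1)$, so RR is optimal up to an additive constant. For fixed $\eta_0>0$, the least $m$ with $\eta(\epsilon,m)\le\eta_0$ satisfies

$$\ln m=(1+o(1))\frac{\epsilon^2}{4\psi(\eta_0)}.$$

### 3.4 Implementation

Algorithm 1 is the construction of Appendix A specialized to RR.

**Algorithm 1: simulating $Q$ by CMS+RR.**

*Setup.* Write $Q$ as in Eq. (1), and take $\epsilon'\ge\epsilon_{RR}$. Choose $m\le\lceil5e^\epsilon\rceil$ with $t'G_m(t,\alpha)\ge t$. Set

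$$B=\frac{m\alpha+t'(1-(1-\alpha)^m)}{m+t'},\qquad \pi=\frac{P_t(\alpha)-\alpha}{B-\alpha}.$$

*Public randomness.* For each client, draw a fresh table $Y_1,\dots,Y_m$ independently from $\nu$.

*Client with value $x$.*

1. Mark each $j\in[m]$ independently with probability $b_x(Y_j)$.
2. Let $h$ be the first marked index, or $1$ if none is marked.
3. With probability $1-\pi$, reset $h$ to $1$.
4. Apply RR with budget $\epsilon'$ to $h$, and report the result $z$.

*Server.* Output $Y_z$.

The client evaluates $b_x$ at most $m$ times. Privacy depends only on Step 4, so it holds even for a maliciously chosen table.

## 4. Connection with Existing Mechanisms

Many mechanisms are already in the form of Eq. (1). Subset selection [21], with subsets of size $k$ from $d$ values, has density $k/d$. Symmetric RAPPOR [22] on one-hot vectors has density $1/(1+e^{\epsilon/2})$. Special structure can remove the overhead entirely, as the equivalences in [1] show.

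Algorithm 1 uses the finiteness of $\mathcal X$ and $\mathcal Y$ only to obtain Eq. (1). It therefore also applies to continuous mechanisms given in that form. An example is PrivUnit [23], where $\nu$ is uniform on a sphere and $b_x$ is the indicator of a cap.

In a non-interactive or sequentially interactive protocol, each client reports once. Replacing each report by Algorithm 1 preserves the joint law of the decoded reports on every dataset, by induction over clients. Unbiasedness, worst-case MSE, $l_1$ and $l_2$ losses, and confidence intervals all carry over unchanged.

The lower bound in Theorem 3.3(b) uses the density $1/(1+e^{\epsilon/2})$. This is the collision probability that [1] selects to minimize the worst-case MSE. In both problems it is the balance point $P_t(\alpha)=1-\alpha$.

## 5. Discussion

### 5.1 Privacy and Communication Cost

The table compares general simulations of an $\epsilon$-LDP mechanism for $\epsilon\ge1$. Public randomness is not counted.

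| Method | Privacy | Report length in bits | Exact |
|---|---|---|---|
| Minimal random coding [12] | $2\epsilon$ | $O(\epsilon)$ | No |
| PPR [13], with $a>1$ | $2a\epsilon$ | $\epsilon\log_2e+\log_2\epsilon+O_a(1)$ on average | Yes |
| Algorithm 1 | at most $\min\{2\epsilon,\ \epsilon+\ln(2\epsilon+6)\}$ | at most $\epsilon\log_2e+4$ | Yes |

PPR has a wider scope. It covers central, approximate and metric privacy, and its length adapts to the mutual information of the mechanism.

### 5.2 Scope of the Bounds

The parameter $m$ in Theorem 3.3 counts hashed values, so $\log_2m$ is the number of bits passed to the private routine. A perturbation may have far fewer outputs than inputs. The $\Theta(\epsilon^2)$ bound is therefore not a bound on report length.

The hard mechanisms report one element of a set held by the client, and their dictionaries are large. The lower bounds concern reproducing a mechanism's output distribution. They do not say that a particular estimation task must suffer the same overhead. We have not tried to minimize the public randomness.

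## 6. Conclusion

With a suitable hashing family and decoder, CMS+RR simulates every pure LDP mechanism on finite alphabets, and Theorem 3.2 gives the least sufficient budget for every $\epsilon$. With arbitrary perturbations and hash range $m\ge5e^\epsilon$, the overhead is governed by the ratio $\epsilon^2/\ln m$. For large $\epsilon$ and hashes of $O(\epsilon)$ bits, RR is within an additive constant of the best perturbation.

## Appendix A. Proof of Theorem 3.1

**Part (a).** For each output $z$ of $R$, draw $Y_z\sim\nu$ and $U_z$ uniform on $[0,1]$, all independently. Put $\xi_z(x)=\mathbf 1\{U_z\le b_x(Y_z)\}$, and use the decoder $D(z)=Y_z$.

Toss a further independent coin with bias $\pi$. On heads, let $h(x)$ be the first $j$ that maximizes $\sum_zR(z|j)\xi_z(x)$. On tails, let $h(x)=1$.

Fix $x$. The marks $\xi_z(x)$ are i.i.d. Bernoulli$(\alpha)$. Given all the marks, $Y_z$ has law $\nu b_x/\alpha$ if $z$ is marked, and law $\nu(1-b_x)/(1-\alpha)$ otherwise. The report $Z$ depends on the table only through the marks. Hence $Y_Z$ has law

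$$
p\,\frac{\nu b_x}{\alpha}+(1-p)\,\frac{\nu(1-b_x)}{1-\alpha},
$$

where

$$p=\Pr(\xi_Z(x)=1)=\pi B_R(\alpha)+(1-\pi)\alpha.$$

By Eq. (1), $Q(\cdot|x)$ is the same mixture with weight $P_t(\alpha)$ in place of $p$. Both $B_R(\alpha)$ and $P_t(\alpha)$ are at least $\alpha$, so we can choose $\pi$, independently of $x$, to make $p$ their minimum. The error is then at most $P_t(\alpha)-p$. ∎

**Part (b).** The inequality "$\le$" follows by applying (a) to $D\circ R$ and absorbing $D$ into the decoder.

For the converse, fix $\alpha$. Let the dictionary consist of all subsets $A\subseteq[N]$, and put $a=\lfloor\alpha N\rfloor$. For each $A$, fix a set $A'$ of size $a$ that contains $A$ or is contained in $A$. The mechanism

$$Q_N(y|A)=\frac{1+t\,\mathbf 1\{y\in A'\}}{N+ta},\qquad y\in[N],$$

is $\epsilon$-LDP. Let $A$ contain each element independently with probability $\alpha$. By the law of large numbers, the output of $Q_N$ lies in $A$ with probability

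$$\mathbb E\,\frac{|A|+t\min\{|A|,a\}}{N+ta}\longrightarrow P_t(\alpha)\qquad(N\to\infty).$$

Now take any CMS from $\mathcal R$, fix $\omega$, and put $W=D_\omega\circ R_\omega$. Since $A$ is independent of $\omega$, the output lies in $A$ with probability

$$\mathbb E\sum_{y\in A}W(y|h_\omega(A))\le B_W(\alpha)\le B_{\mathcal R}(\alpha).$$

Averaging over $\omega$ shows that the error for $Q_N$ is at least $P_t(\alpha)-B_{\mathcal R}(\alpha)-o(1)$, uniformly over all CMS. ∎

## Appendix B. Proofs regarding CMS with RR

Let $R$ be RR with range $m$, and let $D$ take $r$ distinct values. Then

$$B_{D\circ R}(\alpha)=\frac{m\alpha+t'(1-(1-\alpha)^r)}{m+t'}.$$

This is largest when $r=m$. Call that value $B_m(\alpha)$. Rearranging with Eq. (2) gives

$$
B_m(\alpha)\ge P_t(\alpha)\iff t'G_m(t,\alpha)\ge t. \tag{4}
$$

Write $N_m=m\alpha G_m=1-(1+t\alpha)(1-\alpha)^{m-1}$. For fixed $\alpha$, the sequence $G_m$ is eventually positive and tends to zero. Thus $G^*(t,\alpha)=\max_{m\ge2}G_m(t,\alpha)$ exists and is positive. We first bound it from both sides.

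For $v\ge0$, let $M-2$ be Poisson with mean $(\ln(1+t\alpha)+v)/\alpha$. Then $\mathbb EN_M=1-(1-\alpha)e^{-v}$. Taking expectations in $N_M\le M\alpha G^*$ gives

$$
G^*(t,\alpha)\ge\frac{1-(1-\alpha)e^{-v}}{2\alpha+\ln(1+t\alpha)+v}. \tag{5}
$$

If $N_m>0$, then $\ln(1+t\alpha)<(m-1)\ln\frac1{1-\alpha}\le\frac{m\alpha}{1-\alpha}$. Since also $G_m\le1/(m\alpha)$,

$$
G^*(t,\alpha)\le\min\left\{\frac1{2\alpha},\ \frac1{(1-\alpha)\ln(1+t\alpha)}\right\}. \tag{6}
$$

**Proof of Corollary 3.1.** Take $v=0$ and $v=1$ in Eq. (5), and let $\alpha\to1$ in Eq. (6). This gives

$$
2\le1/g_{RR}\le\min\{t+2,\ 2\epsilon+6\}, \tag{7}
$$

which implies the stated inequalities. For large $\epsilon$, taking $v=\ln\epsilon$ in Eq. (5) and $\alpha=1/\epsilon$ in Eq. (6) gives $1/g_{RR}=(1+o(1))\epsilon$. ∎

**Proof of Theorem 3.2.** Let $m_0=\lceil5e^\epsilon\rceil$. We claim that for each $\alpha$, some $m\le m_0$ has $G_m\ge g_{RR}$.

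Suppose $m_0\alpha\le3/5$. The bound $(1-\alpha)^n\le1-n\alpha+n^2\alpha^2/2$ gives

$$G_{m_0}\ge1-\frac{e^\epsilon}{m_0}-\frac{m_0\alpha}{2}\ge\frac12\ge g_{RR}.$$

Otherwise, every $m\ge m_0$ has $u=m\alpha>3/5$, and

$$(1+m\alpha)(1-N_m)\le(1+u)e^{e^\epsilon\alpha-u}\le(1+u)e^{-4u/5}\le1.$$

Since $N_{m+1}=N_m+\alpha(1-N_m)$, this says that $G_{m+1}\le G_m$. So $G^*$ is attained at some $m\le m_0$, and the claim holds in both cases.

Sufficiency now follows from Eq. (4) and Theorem 3.1(a).

If $\epsilon'<\epsilon_{RR}$, Eq. (4) gives an $\alpha$ with $B_m(\alpha)<P_t(\alpha)$ for all $m$. As $m\to\infty$, we have $B_m(\alpha)\to\alpha<P_t(\alpha)$. Hence $\sup_mB_m(\alpha)<P_t(\alpha)$, and Theorem 3.1(b) proves necessity. ∎

**Proof of Corollary 3.2.** For the upper bound, take

$$t'=2t\big(3+\min\{\epsilon,\ln(1+1/\delta)\}\big).$$

Given $\alpha$, put $t_0=\min\{t,1/(\alpha\delta)\}$. Eqs. (4) and (5), with $t_0$ in place of $t$ and with $v=1$, give an $m$ such that $B_m(\alpha)\ge P_{t_0}(\alpha)$. Either $t_0=t$ or $P_{t_0}(\alpha)\ge1-\delta$. In both cases, Theorem 3.1(a) gives error at most $\delta$.

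For the lower bound, put $y=\min\{t/2,1/(8\delta)\}\ge2$ and $\alpha=y/t\le1/2$. Then

$$P_t(\alpha)-P_{t/2}(\alpha)=\frac{(1-\alpha)y}{(1+y)(2+y)}\ge\frac1{6y}>\delta.$$

By Theorem 3.1(b), error at most $\delta$ for all mechanisms forces $B_m(\alpha)\ge P_{t/2}(\alpha)$ for some $m$. Eqs. (4) and (6) then give $t'\ge\frac t4\ln(1+y/2)$.

Both bounds on $t'$ have order $e^\epsilon\min\{\epsilon,\ln(1/\delta)\}$. ∎

## Appendix C. Lower Bounds for Arbitrary Perturbations

In the remaining appendices, $\ell=\ln m$ and $\lambda=\ln(1/g(\epsilon,m))$. Put $\sigma_z=2\xi_z-1$. Every code satisfies

$$
\beta-2F=\max_j\langle w_j,\sigma\rangle. \tag{8}
$$

**Lemma C.1.** $e^\lambda-1\ge1/(2\sqrt\ell)$.

*Proof.* Take $\alpha=1/2$, so that $\Lambda\ge1$ and the $\sigma_z$ are uniform signs. Put $c_j=2w_j-\nu$, so that $|c_{jz}|\le\nu_z$. By Eqs. (3) and (8) and the sub-Gaussian maximal inequality,

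$$G\le S:=\mathbb E\max_j\langle c_j,\sigma\rangle\le\|\nu\|_2\sqrt{2\ell}.$$

For every $j$,

$$1-\langle c_j,\sigma\rangle=\sum_z|\nu_z\sigma_z-c_{jz}|\ge|\langle\nu,\sigma\rangle-(2\beta-1)|.$$

Since $\langle\nu,\sigma\rangle$ is symmetric, it follows that $1-S\ge\mathbb E|\langle\nu,\sigma\rangle|$. Khinchin's inequality [18] states that this expectation is at least $\|\nu\|_2/\sqrt2$. Therefore $S\le2\sqrt\ell\,(1-S)$, and every code has $G\le(1+1/(2\sqrt\ell))^{-1}$. ∎

**Lemma C.2.** Let $\alpha=1/(1+e^{\epsilon/2})$. Suppose positive integers $s,k$ satisfy $s\ge2\ell/\epsilon$ and $\Pr(\mathrm{Bin}(k,\alpha)\le s)\ge2\alpha$. Then every code of size $m$ has gain $G\le s/(k\alpha)$ at density $\alpha$.

*Proof.* Order the coordinates so that $\nu_1\ge\nu_2\ge\cdots$, adding coordinates of weight zero if there are fewer than $k$. Put $\theta=\nu_k$, and let $\mathcal E$ be the event $\xi_1+\dots+\xi_k\le s$.

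At this density, $1+\Lambda=1/\alpha$. Since $F\ge0$ and $\Pr(\mathcal E)\ge2\alpha$, we have $(1+\Lambda)\mathbb EF\ge2\,\mathbb E[F\mid\mathcal E]$. By Eq. (8),

$$\alpha G\le\mathbb E\big[\max_j\langle w_j,\sigma\rangle\,\big|\,\mathcal E\big].$$

Write $w_{jz}=(w_{jz}-\theta)_++\theta c_{jz}$ with $c_{jz}\in[0,1]$. Since $w_j\le\nu$,

$$
\max_j\langle w_j,\sigma\rangle\le\sum_{z\le k}(\nu_z-\theta)\xi_z+\theta\max_j\langle c_j,\sigma\rangle. \tag{9}
$$

Given $\mathcal E$, the variables $\xi_1,\dots,\xi_k$ are exchangeable, so each has mean at most $s/k$. The first term on the right of Eq. (9) therefore has conditional mean at most $(1-k\theta)s/k$.

For the second term, the choice of $\alpha$ gives $\mathbb Ee^{\epsilon\sigma_z/2}=1$. By Jensen's inequality, $\mathbb Ee^{c\epsilon\sigma_z/2}\le1$ for all $c\in[0,1]$. Consequently,

$$\mathbb E\max_j\langle c_j,\sigma\rangle\le\frac2\epsilon\ln\sum_j\mathbb Ee^{\epsilon\langle c_j,\sigma\rangle/2}\le\frac{2\ell}\epsilon\le s.$$

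This maximum is an increasing function of $\xi$, and $\mathcal E$ is a decreasing event. Harris's inequality [19] states that an increasing and a decreasing function of independent variables have nonpositive covariance. So the conditional mean of the maximum is also at most $s$.

Adding the two bounds gives $\alpha G\le(1-k\theta)s/k+\theta s=s/k$. ∎

**Lemma C.3.** Let $\epsilon\ge3$ and $\alpha=1/(1+e^{\epsilon/2})$. Define $u_\epsilon>0$ by $\Phi(-u_\epsilon)=2e^{-\epsilon/2}$. Then

$$\psi(\lambda)\ge\frac{(1-\alpha)\,u_\epsilon^2}{2\lceil2\ell/\epsilon\rceil}.$$

*Proof.* We use the following inequality of Zubkov and Serov [20]. For integers $1\le s<n$, with $\mathrm{kl}$ the binary relative entropy,

$$\Pr(\mathrm{Bin}(n,\alpha)\le s)\ge\Phi\Big(\operatorname{sgn}(s/n-\alpha)\sqrt{2n\,\mathrm{kl}(s/n\,\|\,\alpha)}\Big).$$

Put $s=\lceil2\ell/\epsilon\rceil$, and define $\tau>0$ by $s\psi(\tau)=(1-\alpha)u_\epsilon^2/2$. Let $n=\lfloor se^\tau/\alpha\rfloor>s$ and $q=s/n\ge\alpha e^{-\tau}$. If $q<\alpha$, then

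$$n\,\mathrm{kl}(q\|\alpha)=n\int_q^\alpha\frac{x-q}{x(1-x)}\,dx\le\frac{s\,\psi(\ln(\alpha/q))}{1-\alpha}\le\frac{u_\epsilon^2}2.$$

If $q\ge\alpha$, the Zubkov–Serov bound is at least $1/2$. In both cases, $\Pr(\mathrm{Bin}(n,\alpha)\le s)\ge2e^{-\epsilon/2}$.

For $k=n+1$, it follows that $\Pr(\mathrm{Bin}(k,\alpha)\le s)\ge2(1-\alpha)e^{-\epsilon/2}=2\alpha$. Lemma C.2 gives $G\le s/(k\alpha)\le e^{-\tau}$ for every code, so $\lambda\ge\tau$. ∎

## Appendix D. Upper Bounds from Subset Perturbations

The $(k,s)$ *subset code* has $\nu$ uniform on $[k]$ and one codeword $\mathbf 1_S/k$ for each $s$-subset $S$. Its size is $\binom ks$. The hashed value is $S$, and the report is one index of $[k]$, with members of $S$ favored by the factor $e^{\epsilon'}$.

With $K=\sum_z\xi_z\sim\mathrm{Bin}(k,\alpha)$, we have $F=(s-K)_+/k$. Therefore

$$
G=\frac{s-(1+\Lambda)\mathbb E(s-K)_+}{k\alpha},\qquad 1-G=\frac{\mathbb E(K-s)_++\Lambda\,\mathbb E(s-K)_+}{k\alpha}. \tag{10}
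$$

We use three elementary bounds: $\ln\binom ks\le s\ln(ek/s)$; $y_+\le e^{\tau y}/(e\tau)$ for $\tau>0$; and $\psi(y)\le y^2$ for $y\in[0,1]$.

**Lemma D.1 (extreme densities).** If $\alpha\le1/(1+e^\epsilon)$, set $(p,A_1,A_2)=(\alpha,2e^\epsilon,2)$. If $\alpha\ge1/2$, set $(p,A_1,A_2)=(1-\alpha,2,2e^\epsilon)$. Let $0<\delta\le1$ and $v=\max\{A_1p,\delta\}$. In either case, some subset code has $1-G\le4\delta$ and

$$
\ln\binom ks\le\frac{27\,v\ln(eA_1/v)\ln(2A_2)}{\delta^2}\le\frac{75(1+\epsilon)}{\delta^2}. \tag{11}
$$

*Proof.* Put $(X,r)=(K,s)$ in the first case and $(X,r)=(k-K,k-s)$ in the second. Then $X\sim\mathrm{Bin}(k,p)$. For $r\ge kp$, Eq. (10) and the identity $\mathbb E(r-X)_+=r-kp+\mathbb E(X-r)_+$ give

$$
1-G\le A_1\Big(\frac rk-p\Big)+A_2\,\frac{\mathbb E(X-r)_+}{kp}. \tag{12}
$$

Note that $\delta\le v\le2$. Put $p_1=v/A_1\in[p,1/2]$ and $x=\delta/v\le1$. Choose

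$$k=\Big\lceil\frac{8A_1\ln(2A_2)}{\delta^2}\Big\rceil,\qquad M=kp_1,\qquad r=\lceil(1+x)M\rceil\le k.$$

Each of $p_1-p$, $xp_1$ and $1/k$ is at most $\delta/A_1$. So the first term of Eq. (12) is at most $3\delta$.

By size-biasing, $\mathbb E(X-r)_+/(kp)=\mathbb E(1-r/(1+X'))_+$ with $X'\sim\mathrm{Bin}(k-1,p)$. This is nondecreasing in $p$, so we may replace $p$ by $p_1$. Taking $\tau=x/2$ then bounds it by

$$\frac{\exp\big(M(e^\tau-1)-\tau(1+x)M\big)}{e\tau M}\le\frac{e^{-Mx^2/4}}{xM}\le\frac{\delta}{2A_2}.$$

The last step uses $M\ge8v\ln(2A_2)/\delta^2$ and $v\le2$. Thus $1-G\le4\delta$.

Finally, $r\le3M\le27v\ln(2A_2)/\delta^2$ and $k/r\le A_1/v$, which gives the first bound in Eq. (11). The second follows because $v\ln(eA_1/v)$ increases on $(0,2]$. ∎

**Lemma D.2.** Let $\bar\epsilon=\epsilon+4+\ln(2\epsilon+4)$. If $\ell\ge4800(1+\epsilon)$, then

$$\lambda\le\psi^{-1}\!\left(\frac{\bar\epsilon^{\,2}}{4(\ell-\bar\epsilon)}\right)+70\sqrt{\frac{1+\epsilon}{\ell}}.$$

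*Proof.* For each $\alpha$, we give a code of size at most $m$ whose $\ln(1/G)$ obeys this bound.

For the densities of Lemma D.1, take $\delta=\sqrt{75(1+\epsilon)/\ell}\le1/8$. Then $\ln(1/G)\le8\delta$, which is at most the second term.

For the other densities, $\gamma=\ln\frac{1-\alpha}\alpha$ lies in $[0,\epsilon]$, and $\Lambda=e^{\epsilon-\gamma}$. Define $a,s,\tau,k$ by

$$a=\gamma+3+\ln(2\epsilon+4),\quad s=\lfloor\ell/a\rfloor,\quad s\psi(\tau)=\epsilon-\gamma+1,\quad k=\lceil se^\tau/\alpha\rceil.$$

Since $a\le\bar\epsilon\le6(1+\epsilon)$, we have $s\ge\ell/(12(1+\epsilon))\ge1$.

*Size.* From $e^\tau/2-1\le\psi(\tau)\le\epsilon+1$ we get $e^\tau\le2\epsilon+4$. Also $k/s\le4e^{\tau+\gamma}$. Hence $\ln\binom ks\le sa\le\ell$.

*Gain.* We have

$$\mathbb E(s-K)_+\le\frac{\exp(\tau s-k\alpha(1-e^{-\tau}))}{e\tau}\le\frac{e^{-s\psi(\tau)}}{e\tau}\le\frac1{e\tau(1+\Lambda)}.$$

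Since $\psi(\tau)\ge1/s$, we also have $\tau\ge s^{-1/2}$. Eq. (10) now gives

$$G\ge\frac{s-1/(e\tau)}{se^\tau+1/2}\ge e^{-\tau}\,\frac{1-1/(e\sqrt s)}{1+1/(2s)}\ge e^{-\tau-2/\sqrt s}.$$

The quantity $2/\sqrt s$ is at most the second term of the claimed bound. For the first term, use $\epsilon-\gamma+1=\bar\epsilon-a$ and $s\ge(\ell-\bar\epsilon)/a$:

$$\psi(\tau)\le\frac{a(\bar\epsilon-a)}{\ell-\bar\epsilon}\le\frac{\bar\epsilon^{\,2}}{4(\ell-\bar\epsilon)}.\qquad∎$$

## Appendix E. Proof of Theorem 3.3

Write $\eta=\eta(\epsilon,m)$. Lemma 3.1 is equivalent to

$$
e^\eta-1=(1-e^{-\epsilon})(e^\lambda-1). \tag{13}
$$

Also $\psi(y)=\chi(e^y-1)$, where

$$\chi(u)=u-\ln(1+u)=u^2\int_0^1\frac{r\,dr}{1+ru}.$$

### E.1 Parts (a) and (b)

**The case $\epsilon\le3$.** Eq. (7) and $g(\epsilon,m)\ge g_{RR}$ give $e^\lambda-1\le e^3$. We use this for $\ell<4800(1+\epsilon)$, and Lemma D.2 for larger $\ell$, to obtain $e^\lambda-1=O(\ell^{-1/2})$. Lemma C.1 gives the matching lower bound. Since $\chi(u)=\Theta(u^2)$ on bounded intervals, Eq. (13) gives $\psi(\eta)=\Theta(\epsilon^2/\ell)$.

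**The case $\epsilon\ge3$.** By Eq. (13) and the integral formula,

$$(1-e^{-\epsilon})^2\psi(\lambda)\le\psi(\eta)\le\psi(\lambda).$$

It therefore suffices to prove (a) and (b) for $\psi(\lambda)$.

The ratio $u_\epsilon^2/\epsilon$ is positive and continuous on $[3,\infty)$ and tends to $1$. Since $\ell\ge\epsilon$, we have $\lceil2\ell/\epsilon\rceil\le3\ell/\epsilon$. Lemma C.3 thus gives the lower bound in (a). In the regime of (b), $\lceil2\ell/\epsilon\rceil=(1+o(1))2\ell/\epsilon$, and the same lemma gives the constant $1/4$.

For the upper bounds, first suppose $\ell<4800(1+\epsilon)$. Then Eq. (7) gives

$$\psi(\lambda)\le e^\lambda\le2\epsilon+6=O(\epsilon^2/\ell).$$

Otherwise, write the bound of Lemma D.2 as $\lambda\le y+\Delta$, where $y$ is its first term. Then $y\ge\min\{1,\epsilon/(2\sqrt\ell)\}$. Since $\psi'(x)/\psi(x)=1+x/\psi(x)\le1+2/x$,

$$\psi(\lambda)\le\psi(y)\,e^{\Delta+2\Delta/y}\le\frac{\bar\epsilon^{\,2}}{4(\ell-\bar\epsilon)}\exp\!\Big(O\big(\sqrt{\epsilon/\ell}+\epsilon^{-1/2}\big)\Big).$$

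This is always $O(\epsilon^2/\ell)$, and it is $(1+o(1))\epsilon^2/(4\ell)$ in the regime of (b). ∎

### E.2 Part (c)

Fix $\epsilon$. The function $\kappa$ is positive and continuous. It tends to zero at both ends of $(0,1)$, because $\varphi(\Phi^{-1}(q))=\varphi(\Phi^{-1}(1-q))=O(q\sqrt{\ln(1/q)})$ as $q\to0$. Let $\kappa^*$ be its maximum. By Eq. (13), it suffices to show that

$$\sqrt\ell\,(1-g(\epsilon,m))\to\kappa^*.$$

Let $\rho(y)=y_++\Lambda(-y)_+$. This function is convex, positively homogeneous and Lipschitz. For a standard normal $Z$, the minimum of $\mathbb E\rho(Z-c)$ is attained at $c^*=\Phi^{-1}(1/(1+\Lambda))$ and equals $(1+\Lambda)\varphi(c^*)$.

Let $K\sim\mathrm{Bin}(k,\alpha)$. By the central limit theorem and boundedness of second moments, the standardized $K$ converges to $Z$ in $L^1$-Wasserstein distance. The convergence is uniform for $\alpha$ in compact subsets of $(0,1)$. Hence, with the same uniformity,

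$$
L_k:=\min_c\frac{\mathbb E\rho(K-c)}{k\alpha}=(1+o(1))\frac{\kappa(\alpha)}{\sqrt{kH(\alpha)}}. \tag{14}
$$

The same asymptotic value is attained when $c$ is the integer $s$ nearest to $k\alpha+c^*\sqrt{k\alpha(1-\alpha)}$. Fix $\zeta\in(0,1)$.

**Upper bound.** Apply Lemma D.1 with $\delta=\kappa^*/(4\sqrt\ell)$. The first bound in Eq. (11) is at most $\ell$ once $v$ is below a constant that depends only on $\epsilon$. So there is $p_0>0$ such that, for large $\ell$, every $\alpha\notin[p_0,1-p_0]$ admits a code of size at most $m$ with $1-G\le\kappa^*/\sqrt\ell$.

For $\alpha\in[p_0,1-p_0]$, take $k=\lfloor(1-\zeta)\ell/H(\alpha)\rfloor$ and $s$ as above. For large $\ell$, we have $\ln\binom ks\le kH(s/k)\le\ell$. Eqs. (10) and (14) give

$$\sqrt\ell\,(1-G)\le\frac{\kappa^*}{\sqrt{1-\zeta}}+o(1),$$

uniformly in $\alpha$.

**Lower bound.** Fix $\alpha$ with $\kappa(\alpha)=\kappa^*$, and take any code of size $m$. Write $w_{jz}=\nu_zb_{jz}$ with $b_{jz}\in[0,1]$, and let $J=J(\xi)$ attain the minimum in Eq. (3). Put

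$$T=\langle\nu,\xi\rangle,\qquad U=\sum_z\nu_z\xi_z(1-b_{Jz}),\qquad e_z=\mathbb E\big[\xi_z(1-b_{Jz})+\Lambda(1-\xi_z)b_{Jz}\big].$$

We have $U,F\ge0$ and $U-F=T-\beta$. It follows that

$$
\alpha(1-G)=\mathbb E[U+\Lambda F]=\sum_z\nu_ze_z\ \ge\ \mathbb E\rho(T-\beta). \tag{15}
$$

Guessing $\xi_z=1$ with probability $b_{Jz}$ fails with probability at most $e_z/\min\{1,\Lambda\}$. By Fano's inequality, there is $e_0>0$, depending only on $\epsilon,\alpha,\zeta$, such that $e_z\le e_0$ implies $I(\xi_z;J)\ge H(\alpha)/(1+\zeta)$.

The $\xi_z$ are independent, so $\sum_zI(\xi_z;J)\le I(\xi;J)\le\ell$. Hence at most $k=\lfloor(1+\zeta)\ell/H(\alpha)\rfloor$ coordinates have $e_z\le e_0$. Include them in a set $S$ of exactly $k$ coordinates, adding coordinates of weight zero if necessary. By Eq. (15) and Markov's inequality,

$$\nu(S)\ge1-(1-G)/e_0.$$

Let $K=\sum_{z\in S}\xi_z$. Then $\mathbb E[T\mid K]$ equals $\nu(S)K/k$ plus a constant. Jensen's inequality in Eq. (15) gives $1-G\ge\nu(S)L_k$. Combining this with the bound on $\nu(S)$, we obtain

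$$1-G\ge\frac{L_k}{1+L_k/e_0}=(1+o(1))\frac{\kappa^*}{\sqrt{(1+\zeta)\ell}},$$

uniformly over all codes of size $m$. Letting $\zeta\to0$ in both bounds completes the proof. ∎
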